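# Likelihood Ratio Tests for Latent Gaussian Mixture Models with Large and Unequal Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transplant centers can be compared through a logistic mixed model whose center effects follow a finite Gaussian mixture. The existing null theory for testing $C$ against $C+1$ components in this model fixes the center size and uses a penalized, locally restricted likelihood. We study the plain likelihood ratio statistic for $n$ centers of unequal sizes up to $N$. Means and variances are unrestricted, and the mixing weights need only be at least $\tau_n\ge0$. If $n\tau_n^2/\log\log n\to\infty$, the known chi-square-type limit holds for bounded and for polynomially growing $N$. The threshold $\tau_n\approx n^{-1/2}$ is sharp in its exponent. Below it, and for growing centers, the statistic has a Gumbel limit with an explicit centering. This includes the unrestricted test $\tau_n=0$, whose critical value does not depend on the null mixture. That test attains the exact detection boundary for a small group of similar centers, where a test with a fixed lower bound on the weights has trivial power.

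## 1. Introduction

Five-year survival after a kidney transplant is a standard measure of a center's quality of care. Pan et al. (2017; see also 2020) modeled the risk-adjusted center effects by a Gaussian mixture, so that an unusual group of centers appears as an extra component. Their main results give the null distribution of a locally restricted likelihood ratio test for such a component. The limit is $\chi^2(2)$ for the homogeneity test, and a maximum of correlated $\chi^2(2)$ variables in general.

Their proofs take all centers to have one fixed size, assume nonsingular information, and hold the split proportion fixed. Their registry, however, has 296 centers whose sizes run from 3 to 5830 with median 603, and the component they detect has weight 0.02. It is therefore important to know what happens when centers are large and weights are small.

Earlier work does not answer this question. For observed normal mixtures, chi-square-type limits were obtained by Chen and Li (2009), Chen, Li and Fu (2012) and Kasahara and Shimotsu (2015, 2019), all with penalties and with weights kept away from zero. Hao and Kasahara (2026) treat normal panels of fixed length under restrictions on weights and variances, and show that the unrestricted statistic diverges. Limits that allow vanishing weights concern a fixed kernel and a compact parameter set (Chernoff and Lander, 1995; Dacunha-Castelle and Gassiat, 1999; Azaïs et al., 2009). For normal location mixtures with an unbounded mean, the statistic grows like $\log\log n$ and has a Gumbel limit (Hartigan, 1985; Bickel and Chernoff, 1993; Liu and Shao, 2004). In that problem, removing the restriction costs power (Hall and Stewart, 2005).

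We determine the null distribution in the logistic model on both sides of the threshold $\tau_n\approx n^{-1/2}$. Above it, the limit of Pan et al. holds without a penalty, a local restriction, an information assumption or a fixed center size. Below it, the likelihood is maximized by a very narrow component. The statistic then behaves like the squared maximum of a scale-space Gaussian field of the kind studied by Siegmund and Worsley (1995). The resulting test detects groups of centers whose weight is far below $n^{-1/2}$.

Section 2 gives the model, and Section 3 treats estimation. Section 4 contains the null distributions, Section 5 studies power, and Section 6 concludes. All proofs are in the supplementary material that follows the references.

## 2. Model and Assumptions

Center $i$ has $N_i\ge1$ patients, with covariates $X_{ik}\in\mathbb R^p$ and responses $Y_{ik}\in\{0,1\}$. We allow $p=0$. Given the design $(N_i,X_i)$ and the center effect $\gamma_i$, the responses are independent and
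$$P(Y_{ik}=1\mid X_i,\gamma_i)=\Lambda(X_{ik}^T\beta+\gamma_i),\qquad \Lambda(x)=1/(1+e^{-x}).$$
Let $O_i$ denote the data of center $i$, and $f_\beta(O_i\mid\gamma)$ their conditional likelihood.

Let $\phi(\cdot\,;v)$ be the $N(0,v)$ density. For $z=(\mu,v)$ put $\sigma=\sqrt v$ and $\phi_z=\phi(\cdot-\mu;v)$. The effects are i.i.d., independent of the designs, with density $g=\sum_c\pi_c\phi_{z_c}$. The marginal likelihood is $p_\theta=\int f_\beta\, g\,d\gamma$. We write $p_{\beta,z}$ when $g=\phi_z$.

Let $\Theta_C(\tau)$ be the set of $C$-component parameters with $\mu_c\in\mathbb R$, $v_c>0$, $\pi_c\ge\tau$ and $\beta\in\mathcal B$, where $\mathcal B$ is compact and convex. Put $\Theta_C=\Theta_C(0)$. Under $H_0$, $\beta_0$ is interior to $\mathcal B$, and $g_0$ has exactly $C$ distinct components $z_{c,0}$ with weights $\pi_{c,0}>0$. Let $p_0$ be the true likelihood and $\ell_n(\theta)=\sum_i\log\{p_\theta(O_i)/p_0(O_i)\}$.

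The designs are i.i.d. across centers, and their law may change with $n$. Below, $K_0$ and $\delta>0$ are constants and $N=N(n)$.

**Assumption 1.** $N_i\le N\le n^{K_0}$ and $P\{N_i\ge\max(N/K_0,4C)\}\ge1/K_0$.

**Assumption 2.** $|X_{ik}|\le K_0$ and $E\sum_k(X_{ik}-\bar X_i)(X_{ik}-\bar X_i)^T\succeq (N/K_0)I_p$, where $\bar X_i$ is the center mean.

**Assumption 3.** $n^\delta\le N\le n^{2-\delta}$.

We call a center *large* if $N_i\ge N/K_0$. Only a positive fraction of the centers need be large, and the case mix may differ between centers. Assumption 3 is used only in Propositions 3 and 4.

## 3. Estimation

The likelihood is bounded because the responses are discrete. The first result shows that an overfitted model can be estimated without a penalty.

**Proposition 1.** *Under $H_0$ and Assumptions 1–2 there is a constant $K$ such that, with probability tending to one, every $\theta\in\Theta_{C+1}$ with $\ell_n(\theta)\ge-1$ satisfies*
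$$\sqrt N\,|\beta-\beta_0|+\int|g-g_0|\,d\gamma\le K\sqrt{\log n/n}.$$

## 4. Deciding the Number of Mixture Components

We test $C$ against $C+1$ components with
$$T_n(\tau)=2\Big\{\sup_{\Theta_{C+1}(\tau)}\ell_n-\sup_{\Theta_C}\ell_n\Big\},\qquad 0\le\tau\le\min_c\pi_{c,0}/3.$$

### 4.1 Weights above the threshold

Let $s_{cj}=\partial_\mu^jp_{\beta_0,z}/p_0$, evaluated at $z=z_{c,0}$. Let $\tilde s_c$ be the residual of $(s_{c3},s_{c4})^T$ after projection in $L^2(P_0)$ on the scores of the $C$-component model. Put $\mathcal I_c=E\tilde s_c\tilde s_c^T$ and $S_c=n^{-1/2}\sum_i\tilde s_c(O_i)$.

**Proposition 2.** *Suppose that $H_0$ and Assumptions 1–2 hold and that $n\tau_n^2/\log\log n\to\infty$. Then the eigenvalues of $\mathcal I_c$ are bounded away from zero and infinity, and*
$$T_n(\tau_n)=\max_{c\le C}S_c^T\mathcal I_c^{-1}S_c+o_p(1).$$
*If $(G_c)_{c\le C}$ is centered Gaussian with the covariance of $(\tilde s_c)_{c\le C}$, then*
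$$\sup_x\Big|P\{T_n(\tau_n)\le x\}-P\big(\max_cG_c^T\mathcal I_c^{-1}G_c\le x\big)\Big|\to0.$$
*In particular, $T_n(\tau_n)\to\chi^2(2)$ in distribution when $C=1$.*

**Remark.** These are the limits in Propositions 3 and 5 of Pan et al. (2017). Nonsingular information is now a conclusion. For $C=1$ without covariates, the requirement of four patients cannot be lowered, since the law of the event count must accommodate four independent scores.

### 4.2 Weights below the threshold

The information that center $i$ carries about its own effect is $J_i(\mu)=\sum_k\Lambda'(X_{ik}^T\beta_0+\mu)$. For $z\in\mathbb R\times[0,\infty)$ define
$$m_k(z)=E\{v+1/J_i(\mu)\}^{-k/2},\qquad V(z)=\frac{m_1(z)}{2\sqrt\pi\,g_0(\mu)},\qquad a(z)=\Big\{\frac{m_3(3m_1m_5-m_3^2)}{32\,m_1^3}\Big\}^{1/2}.$$
For a narrow component, $V(z)$ is approximately the information about its weight, and $a(z)$ is the area element of the standardized score field. Put $s_n=\max(N^{-1/2},n\tau_n^2)$ and $\lambda_n=\log(1/s_n)$, and let
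$$A_n=\int_{\{z:\ n\tau_n^2V(z)\le2\lambda_n\}}a(z)\,d\mu\,dv,\qquad d_n=2\log A_n+\log\log A_n-\log(4\pi^3).$$

**Proposition 3.** *Suppose that $H_0$ and Assumptions 1–3 hold and that $0\le n\tau_n^2\le n^{-\delta}$. Then $d_n\sim2\lambda_n$ and, for every $x$,*
$$P\{T_n(\tau_n)\le d_n+x\}\to\exp(-e^{-x/2}).$$
*If $\tau_n=0$, then $A_n\asymp\sqrt N$, and $A_n$ depends only on $\beta_0$ and the design law. In that case the limit is unchanged when $m_k$ is replaced by its average over the centers, computed with a consistent estimator of $\beta$.*

**Remark.** Take $N=n^\nu$ with $0<\nu<2$, and $\tau_n=n^{-\kappa}$ with $\kappa>0$. The chi-square-type limit holds for $\kappa<1/2$. For $\kappa>1/2$, $T_n(\tau_n)/\log n\to\min(\nu,4\kappa-2)$ in probability.

For centers of equal size $N$ without covariates, $\tau_n=0$ gives $A_n=\pi\sqrt N/2$. Hence, for every $C$ and every null mixture,
$$P\Big\{T_n(0)-\log\frac{N\log N}{32\pi}\le x\Big\}\to\exp(-e^{-x/2}).$$

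### 4.3 Test procedure

Proposition 3 yields the following test of asymptotic size $\alpha$.

**Step 0.** Fit the $C$-component model and obtain $\hat\beta$.

**Step 1.** Maximize the $(C+1)$-component likelihood without restrictions and compute $T_n(0)$.

**Step 2.** Compute $\hat d_n$ from the center averages of $\{v+1/\hat J_i(\mu)\}^{-k/2}$, $k=1,3,5$.

**Step 3.** Reject if $T_n(0)>\hat d_n-2\log\{-\log(1-\alpha)\}$.

## 5. Detecting a Small Group of Centers

Fix a nondegenerate compact interval $\mathcal M$, a number $\zeta>0$, and variances $0<v_n=O(1/N)$. For $\mu\in\mathcal M$, let $P_\mu$ be the law with coefficient $\beta_0$ and
$$g=(1-\omega)g_0+\omega\phi_z,\qquad z=(\mu,v_n),\qquad n\omega^2V(z)=\zeta\log N.$$
The extra component has weight $\omega\asymp N^{-1/4}\sqrt{\log N/n}$.

**Proposition 4.** *Under Assumptions 1–3 the following hold.*

*(a) If $\zeta>1$, the power of the test in Section 4.3 tends to one uniformly in $\mu\in\mathcal M$.*

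*(b) If $\zeta<1$, every test of asymptotic size $\alpha$ under $P_0$ has $\limsup_n\inf_\mu P_\mu(\text{reject})\le\alpha$.*

*(c) For every $\zeta$ and every fixed $\tau>0$, the distributional approximation of Proposition 2 for $T_n(\tau)$ remains valid under $P_\mu$. The corresponding test therefore has asymptotic power equal to its size.*

## 6. Summary

The lower bound on the mixing weights decides the null distribution. Above $n^{-1/2}$ the chi-square-type limit survives large and unequal centers. Below it the limit is Gumbel, and the unrestricted test is optimal against a small group of similar centers.

Our results cover the logistic model, which is the one used by Pan et al. in their application. They do not cover general exponential families, or the window between $n\tau_n^2=n^{-o(1)}$ and $n\tau_n^2=O(\log\log n)$. Extreme-value approximations typically converge slowly, and we have not examined finite-sample accuracy.

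---

# Supplementary Material

## S.1 Notation and Cited Results

Throughout, $L=\log n$ and $n$ is large. The constant $K$, and the constants in $\lesssim$ and $\asymp$, do not depend on $n$. The integral of a function of $O$ sums over the responses and averages over the design. Put
$$h(\theta)^2=\int(\sqrt{p_\theta}-\sqrt{p_0})^2,\qquad b=\sqrt N(\beta-\beta_0),\qquad w(z)=\max\{\sigma,\ N^{-1/2}e^{|\mu|/2}\}.$$
We have $-\partial_\gamma^2\log f_{\beta_0}=J_i(\gamma)\asymp N_ie^{-|\gamma|}$, $|J_i'|\le J_i$, and $|J_i^{(j)}|\lesssim J_i$ for each $j$. These bounds also hold uniformly over bounded $\beta$. At $v=0$, $\phi_z$ denotes a point mass; by continuity, including it changes no supremum.

Besides standard inequalities, we use four results.

**(R1)** A nonzero linear combination of $k$ Gaussian densities has at most $2k-2$ sign changes. Kalai et al. (2010) prove this for distinct variances, and perturbing the variances gives the general case. Zhang and Zhang (2026) use this count to identify the singularity order of overfitted mixtures.

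**(R2)** Let $\xi_i$ be i.i.d. centered vectors in $\mathbb R^k$, with coordinates bounded by $B$ and variances in $[1/2,2]$. Let $G$ be centered Gaussian, with covariances within $\Delta$ of those of $\xi_1$. Then
$$\sup_y\Big|P\Big(n^{-1/2}\sum_i\xi_i\le y\Big)-P(G\le y)\Big|\lesssim\{B^2\log^7(kn)/n\}^{1/6}+\Delta^{1/3}\log^{2/3}k.$$
See Chernozhukov et al. (2017), Proposition 2.1 and the Gaussian comparison underlying Remark 4.1.

**(R3)** A centered planar Gaussian field with covariance $e^{-|x-x'|^2/2}$ exceeds $u$ on a fixed rectangle with probability asymptotic to the area times $\Psi(u)=(2\pi)^{-3/2}ue^{-u^2/2}$ (Piterbarg, 1996, Theorem 7.1).

**(R4)** Suppose each event $B_j$ is independent of the collection of events outside its neighborhood. Then $|P(\text{no }B_j\text{ occurs})-e^{-\sum P(B_j)}|$ is at most the sum of $P(B_j)P(B_l)$ over neighbors, including $l=j$, plus the sum of $P(B_j\cap B_l)$ over distinct neighbors (Arratia et al., 1989, Theorem 1).

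## S.2 Proof of Proposition 1

Let $\hat f(O)$ be the supremum of $f_\beta(O\mid\gamma)$ over all $\gamma$ and all $\beta$ within distance one of $\mathcal B$. For fixed $\beta$ the event count is sufficient for $\gamma$, so $\int\sup_\gamma f_\beta\le N+1$. Since $|\nabla_\beta\log f|\le K_0N$, a $1/N$-net in $\beta$ gives $\int\hat f\le n^K$.

Fix $M$ so that $q=n^{-M}\hat f$ satisfies $\int q\le n^{-10}$. The set $\mathcal E=\{q\le n^{-5}p_0\}$ has $P_0(\mathcal E^c)\le n^{-5}$, so it contains all observations with probability tending to one. For $0<\epsilon\le1/L$, write
$$p\approx_\epsilon p'\quad\text{if}\quad|p-p'|\lesssim\epsilon L\min(p,p')+q.$$
This relation is preserved by mixing and by boundedly many compositions.

**Lemma 1.** *(a) If $\sqrt N|\beta-\beta'|\le\epsilon$, then $p_{\beta,z}\approx_\epsilon p_{\beta',z}$.*

*(b) If $|\mu-\mu'|+|\sigma-\sigma'|\le\epsilon\sigma$, then $p_{\beta,z}\approx_\epsilon p_{\beta,z'}$.*

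*(c) For $0<s\le1$, the set $\{w(z)\ge s\}$ splits into at most $(L/\epsilon)^K/s$ cells, within each of which $p_{\beta,z}\approx_\epsilon p_{\beta,z'}$ for all $\beta$.*

*Proof.* Consider $u=\log(\hat f/f)\ge0$ along a line in $\beta$ or in $\gamma$. If $0\le u''\lesssim s^{-2}$ on $[x-s,x+s]$, then $u(x\pm s)\ge0$ gives $s|u'(x)|\le u(x)+K$. If also $f(x)\ge q$, then $u(x)\le ML$, so $|u(x')-u(x)|\lesssim\epsilon L$ for $|x'-x|\le\epsilon s$. Applying this at both points gives $f(x)\approx_\epsilon f(x')$. Taking $s=N^{-1/2}$ proves (a).

Choose $R\asymp\sqrt L$ with $P(|\xi|>R/2)\le n^{-M}$ for standard normal $\xi$. In (b), $|\log(\phi_z/\phi_{z'})|\lesssim\epsilon L$ on $|\gamma-\mu|\le R\sigma$, and the remaining values of $\gamma$ contribute $O(q)$.

For (c) we may assume $s\ge N^{-1/2}$. If $\sigma<\sigma_0=\epsilon s/R$, then $w\ge s$ forces $J_i\lesssim s^{-2}$ on $[\mu-3,\mu+3]$. Writing $\gamma=\mu+\sigma\xi$, the first paragraph lets us replace $\sigma$ by $\sigma_0$.

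Next, for $\gamma\ge H=KL$, $f$ is within $q$ of its limit as $\gamma\to\infty$. Indeed, for the all-ones response $1-f\lesssim Ne^{-\gamma}$. For any other response $\partial_\gamma\log f\le-1/2$ once $\gamma\ge\log(KN)$. The same holds for $\gamma\le-H$.

Thus, at a cost $O(q)$, any $\sigma>Hn^M$ can be reduced to $Hn^M$ with $\mu/\sigma$ fixed, and $|\mu|$ can be capped at $H+R\sigma$. Cover what remains by a geometric grid in $\sigma$, with $\mu$-spacing of order $\epsilon\sigma$ at each level, and apply (b). ∎

**Step 1: localization.** We use a bracketing argument as in Wong and Shen (1995). Apply Lemma 1 with $\epsilon=n^{-3}$ and $s=N^{-1/2}$, and round the weights to multiples of $n^{-M}$. This splits $\Theta_{C+1}$ into $n^K$ *fine cells*, on each of which $\int(\sup p_\theta-\inf p_\theta)\le n^{-2}$.

If $\bar p$ is the supremum over the cell containing $\theta$, then $\int\sqrt{\bar pp_0}\le1-h(\theta)^2/2+1/n$. By Markov's inequality, for every $K'$ there is $K_1$ such that
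$$P_0\{\ell_n(\theta)\ge-1\text{ for some }\theta\notin\mathcal H\}\le n^{-K'},\qquad\mathcal H=\{\theta\in\Theta_{C+1}:h^2\le K_1L/n\}.\tag{S.1}$$

**Step 2: the regression coefficient.** Order the patients of each center at random and pair them, with covariate differences $D_k$. Assumption 2 gives $E\sum_kD_kD_k^T\succeq(N/K_0)I_p$.

Condition on the design, the pair sums and any unpaired response. The discordant pairs are then independent Bernoulli trials with probabilities $\Lambda(D_k^T\beta)$, whatever $g$ is. Put $Q=\sum_{\rm discordant}\{D_k^T(\beta-\beta_0)\}^2$. The conditional Hellinger affinity is at most $e^{-Q/K}$, so by Cauchy–Schwarz
$$(1-h^2/2)^2\le E_0e^{-2Q/K}.$$
Since $Q\lesssim|b|^2$ and $E_0Q\gtrsim|b|^2$, we get $h^2\gtrsim\min(|b|^2,1)$. Hence $|b|\lesssim h$ on $\mathcal H$. By Pinsker's inequality given $\gamma$, replacing $\beta$ by $\beta_0$ changes any of our laws by $O(|b|)$ in total variation.

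**Step 3: sign changes.** By (R1), $g-g_0$ has at most $4C$ sign changes. So there is a polynomial $P(x)=\sum_{j\le4C}\alpha_jx^j$, with $\max_j|\alpha_j|=1$, such that $P(e^\gamma)(g-g_0)\ge0$.

Among the first $4C$ patients, the probability of $j$ events under $\beta_0$ is $e_je^{j\gamma}/\prod_k(1+e^{X_{ik}^T\beta_0+\gamma})$, where $e_j\asymp1$ depends only on the covariates. Consider the bounded statistic that equals $\alpha_j/e_j$ when $N_i\ge4C$ and these patients have $j$ events, and is zero when $N_i<4C$. Comparing its means under $(\beta_0,g)$ and $(\beta_0,g_0)$, Step 2 and Assumption 1 give
$$\int|P(e^\gamma)|\,(1+e^\gamma)^{-4C}\,|g-g_0|\,d\gamma\lesssim h.$$
Along a subsequence $P$ has a nonzero limit. Fatou's lemma therefore yields the following, for sequences in $\mathcal H$:
$$\text{if }h/D\to0\text{ and }(g-g_0)/D\to g^*\text{ a.e., then }g^*=0.\tag{S.2}$$

**Step 4: parameters.** We apply (S.2) in the compactness argument used, for example, by Ho and Nguyen (2016). Along subsequences each component density converges a.e. to a Gaussian density or to zero. Also, distinct Gaussian densities are linearly independent over the polynomials.

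Taking $D=1$ shows that the mixing measure converges to the true one, uniformly on $\mathcal H$. In particular, each $z_{c,0}$ is within $o(1)$ of a component of weight at least $\pi_{c,0}/3$.

Let $d_l=|\mu_l-\mu_{c,0}|+|v_l-v_{c,0}|^{1/2}$ be the distance from component $l$ to the nearest true component. For a small fixed $\varrho$, call $\theta\in\mathcal H$ *split* if all $d_l\le\varrho$, and *far* otherwise.

A far point can be written as $p_\theta=(1-\omega)p_\eta+\omega p_{\beta,z}$. Here $z$ is the distant component, and $\eta$ consists of $b$ and the parameters of a $C$-component mixture.

At a split point the components form $C$ groups, one of which is double. Define $t_{cj}$ by
$$\sum_{l\in\text{group }c}\pi_l\exp\{(\mu_l-\mu_{c,0})x+(v_l-v_{c,0})x^2/2\}=\pi_{c,0}+\sum_{j\ge0}t_{cj}x^j.$$
Let $t$ consist of $b$ and the $t_{cj}$, with $j\le4$ in the double group and $j\le2$ elsewhere. If group $c$ is double, $t$ lies in the linear space $\mathcal V_c$ defined by $\sum_{c'}t_{c'0}=0$. Put $\rho=\max_ld_l+|t|$.

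**Lemma 2.** *For small $\varrho$, split points satisfy $|t|\lesssim h$, and far points satisfy $\omega+|\eta-\eta_0|\lesssim h$. Every small $t\in\mathcal V_c$ is attained with equal weights in the double group and with $\rho\lesssim|t|^{1/4}$.*

*Proof.* In the double group, let $\chi\le1/2$ be the relative weight of the lighter component. Let $(\Delta,\Delta')$ be its mean and variance minus those of the heavier one. Following Kasahara and Shimotsu (2015), put $\nu=\Delta'+(1-2\chi)\Delta^2/3$.

The first four cumulants $\kappa_j$ of the normalized series above are $O(|t|)$. Direct calculation gives
$$\kappa_3=3\chi(1-\chi)\Delta\nu,\qquad\kappa_4=\chi(1-\chi)\{3\nu^2+4(1-2\chi)\Delta^2\nu-\tfrac23(1-\chi+\chi^2)\Delta^4\}.$$
After division by $\chi$, these polynomials vanish together only at $\Delta=\nu=0$, for every $\chi\in[0,1/2]$. Weighted homogeneity and compactness give $\chi(\Delta^4+\nu^2)\lesssim|t|$.

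The bounds on $\kappa_1,\kappa_2$ put the heavier component's mean within $O(|t|+\chi|\Delta|)$ of the truth, and its variance within $O(|t|+\chi|\nu|+\chi\Delta^2)$. Hence
$$\sum_l\pi_ld_l^4\lesssim|t|\ \text{ in the double group},\qquad d_l^2\lesssim|t|\ \text{ elsewhere}.\tag{S.3}$$
Since $\partial_v\phi_z=\frac12\partial_\mu^2\phi_z$, Taylor's formula gives
$$g-g_0=\sum_{c,j}t_{cj}\,\partial_\mu^j\phi_{z_{c,0}}+O(\rho|t|),\tag{S.4}$$
pointwise and in $L^1$.

If the bound on $|t|$ failed for every $\varrho$, there would be a sequence with $\rho\to0$, $h/|t|\to0$ and $t/|t|\to t^*\ne0$. Step 2, (S.2) and (S.4) would force $t^*=0$, a contradiction.

For far points, take $D=\omega+|\eta-\eta_0|$, which tends to zero, and suppose $h/D\to0$. A subsequential limit of $(g-g_0)/D$ is $\omega^*(\phi^*-g_0)+\dot g$. Here $\dot g$ is a directional derivative of the $C$-component density, and $\phi^*$ is either zero or a Gaussian density distinct from the true components. By (S.2) the limit vanishes. Integration in the first case, and linear independence in the second, give $\omega^*=0$. Then the direction of $\dot g$ is zero, and $b/D\to0$ by Step 2. This contradicts the normalization by $D$.

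Finally, for $\chi=1/2$ we have $(\kappa_3,\kappa_4)=(\frac34\Delta\nu,\ \frac34\nu^2-\frac18\Delta^4)$. This map is onto $\mathbb R^2$, as one sees by following the curves $\Delta\nu=\text{constant}$. Homogeneity gives $|\Delta|+|\nu|^{1/2}\lesssim|t|^{1/4}$. A common shift of the two components then matches $\kappa_1$ and $\kappa_2$. ∎

Proposition 1 follows from (S.1), Lemma 2 and (S.4). ∎

## S.3 Proof of Proposition 2

Put $S(t)=b^T\nabla_bp_\theta|_{\theta_0}/p_0+\sum_{c,j}t_{cj}s_{cj}$.

**Lemma 3.** *We have $E_0S(t)^2\asymp|t|^2$ on each $\mathcal V_c$. Uniformly over split points,*
$$2\ell_n(\theta)=2\sum_iS(t)(O_i)-nE_0S(t)^2+O_p(1)\rho\sqrt n|t|+\{O(\rho)+o_p(1)\}n|t|^2.\tag{S.5}$$
*Moreover, $|p_\theta/p_0-1|\lesssim|t|F$ for a function $F$ with $E_0F^4\lesssim1$. The same holds on $\Theta_C\cap\mathcal H$, where all groups are single.*

*Proof.* The ratio $p_{\beta,z}/p_0$ is the conditional expectation, given $O$, of $(f_\beta/f_{\beta_0})\phi_z(\gamma)/g_0(\gamma)$.

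Given $\gamma$ and the design, the gradient of $\log f_\beta$ in $b$ at zero is uniformly sub-Gaussian, and its higher derivatives are bounded. Also $\int|\partial^k\phi_z|^4g_0^{-3}\lesssim1$ for $z$ near any $z_{c,0}$. By Jensen's inequality, every derivative of $p_{\beta,z}/p_0$ is bounded in $L^4(P_0)$. This holds uniformly in $n$ and over a fixed neighborhood of the points $(0,z_{c,0})$. Each derivative has mean zero.

Let $F$ be the supremum over a smaller neighborhood of the absolute values of the ratio and its derivatives up to order five. Sobolev's inequality gives $E_0F^4\lesssim1$. It also shows that the sums of the derivatives over $i$ are uniformly $O_p(\sqrt n)$.

Expand as in (S.4), and then in $b$, with integral remainders. This gives $p_\theta/p_0-1=S(t)+R$, where
$$|R|\lesssim\rho|t|F,\qquad\sum_iR(O_i)=O_p(1)\rho\sqrt n|t|.$$
Since $|t|\max_iF(O_i)=o_p(1)$ on $\mathcal H$, expanding the logarithm proves (S.5).

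For the lower bound on the information, realize a small $t$ as in Lemma 2. Then
$$|t|\lesssim h\le\|p_\theta/p_0-1\|_2\le\|S(t)\|_2+K|t|^{5/4}.$$
Let $t\to0$ along a ray. ∎

Fix $\varrho$ so small that the $O(\rho)$ term in (S.5) is dominated by $nE_0S(t)^2$. Then $\ell_n$ has supremum $O_p(1)$ over split points, and those with $\ell_n\ge-1$ have $|t|=O_p(n^{-1/2})$.

**Lemma 4.** *(a) A far point with $w(z)\le L^{-2}$ satisfies $n\omega^2\lesssim L^4w(z)e^{-|\mu|}+L^2/n$.*

*(b) Let $\mathcal F$ be a nonrandom set of far points with $w(z)\ge s$, where $s\le1$. There are at most $L^K/s$ points $\theta_j\in\mathcal F$, with $K$ independent of $s$, such that $\sup_{\mathcal F}\ell_n\le\max_j\ell_n(\theta_j)+1$ with probability tending to one.*

*Proof.* For $\eta,\eta'$ within $K\sqrt{L/n}$ of $\eta_0$, Lemma 1 gives
$$|p_\eta-p_{\eta'}|\lesssim L|\eta-\eta'|p_{\eta'}+q,\qquad|p_\eta-p_0|\lesssim L^{3/2}n^{-1/2}p_0+q.\tag{S.6}$$

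(a) Let $B$ be the event that the center is large and its event count lies between its expectations at $\gamma=\mu-2Lw$ and $\gamma=\mu+2Lw$, computed under $\beta_0$.

For a large center $J_i\gtrsim w^{-2}$ near $\mu$. By Chernoff's bound and monotonicity in $\gamma$, the conditional probability of $B$ is at least $1-e^{-L^2/K}$ when $|\gamma-\mu|\le Lw$. It is at most $e^{-L^2/K}$ when $|\gamma-\mu|\ge3Lw$. Since $|b|\to0$ and $g_0(\gamma)\lesssim e^{-|\gamma|}$,
$$P_{\beta,z}(B)\gtrsim1,\qquad P_0(B)\lesssim Lwe^{-|\mu|}+e^{-L^2/K}.$$
Now $P_\theta(B)-P_0(B)\le2hP_0(B)^{1/2}+h^2$. Together with (S.6), this gives $\omega\lesssim L^{3/2}n^{-1/2}P_0(B)^{1/2}+L/n$, which proves (a).

(b) Take $\epsilon=L^{-6}$. Partition $\mathcal F$ using the cells of Lemma 1(c) for $z$, cubes of side $\epsilon n^{-1/2}$ for $\eta$, and intervals of ratio $1+\epsilon$ for $\omega$. Use a single interval for $\omega\le n^{-M}$. There are at most $L^K/s$ parts.

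Choose a point in each part, with likelihood $p'=(1-\omega')p_{\eta'}+\omega'p_{\beta',z'}$. By (S.6),
$$\omega'p_{\beta',z'}\lesssim|p'-p_0|+L^{3/2}n^{-1/2}p_0+q.$$
Hence every $\theta$ in the same part satisfies
$$|p_\theta-p'|\lesssim L^{-3}(|p'-p_0|+n^{-1/2}p_0)+q.\tag{S.7}$$

Intersect the part with a fine cell. Let $\bar p$ be the supremum of $p_\theta$ on the intersection, and put $U=1_{\mathcal E}(\bar p-p')/p'$.

On $\mathcal E$ we have $p'\ge p_0/2$, so $\int_{\mathcal E}(p'-p_0)^2/p'\lesssim L/n$. Also $\int|p'-p_0|\lesssim\sqrt{L/n}$ and $\int_{\mathcal E^c}p'\lesssim L/n$. Thus (S.7) gives $|U|\lesssim L^{-3}$, $E_0U^2\lesssim L^{-5}/n$, and
$$E_0U=\int(\bar p-p')-\int_{\mathcal E^c}(\bar p-p')+\int_{\mathcal E}(\bar p-p')\frac{p_0-p'}{p'}\le n^{-2}+KL^{-2}/n.$$
By Bernstein's inequality, $P\{\sum_iU(O_i)>1\}\le e^{-L^3/K}$. There are only $n^K$ intersections. When all observations lie in $\mathcal E$, $\sum_iU(O_i)$ bounds $\sum_i\log(p_\theta/p')(O_i)$ on the intersection. ∎

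We now prove the proposition. Far points in $\Theta_{C+1}(\tau_n)$ have $n\omega^2\ge1$, so $w\ge L^{-5}$ by Lemma 4(a). They also have $h\gtrsim\tau_n$. Since $E_0e^{\ell_n(\theta)/2}\le e^{-nh^2/2}$, Lemma 4(b) shows that some far point has $\ell_n\ge-1$ with probability at most
$$L^K\exp(-n\tau_n^2/K)+o(1)\to0.$$

Split points with $\ell_n\ge-1$ have $|t|=O_p(n^{-1/2})$. By (S.3), $\tau_nd_l^4\lesssim|t|$, so $\rho=o_p(1)$. Their likelihood is therefore at most the maximum of the quadratic in (S.5) over $\bigcup_c\mathcal V_c$, up to $o_p(1)$. By Lemma 2, equal splits attain this maximum up to $o_p(1)$.

Subtracting the corresponding maximum for $\Theta_C$ gives the stated expansion. The eigenvalue bounds follow from Lemma 3. The Gaussian approximation follows from Lyapunov's theorem along subsequences on which the covariance converges, since each limit law is continuous. ∎

## S.4 Proof of Proposition 3

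We write $O^*(x)$ for a quantity bounded by $x\exp\{K(\log L)^2\}$. Both $s_n$ and $1/(ns_n)$ are at most $n^{-\delta/2}$.

Put $\varsigma^2=v+1/J_i(\mu)$. Every center has $\varsigma\gtrsim w$, and large centers have $\varsigma\asymp w$. Since $m_3^2\le m_1m_5$, it follows that
$$m_k\asymp w^{-k},\qquad a\asymp w^{-3},\qquad V\asymp1/(wg_0).$$

**Step 1: reduction to narrow components.** Apply Lemma 4(b) with $s=s_nL^{K_2}$. Since $P\{\ell_n(\theta_j)>x\}\le e^{-x}$, far points with $w\ge s$ reach $\ell_n>\lambda_n$ with probability $O(L^{K-K_2})+o(1)$. Fix $K_2\ge2$ so that this tends to zero.

The other far points with $\omega\ge\tau_n$ satisfy
$$z\in\mathcal R=\{s_nL^{-5}e^{|\mu|/2}\le w(z)\le s_nL^{K_2}\},\qquad n\omega^2\le s_nL^{K_2+5}.\tag{S.8}$$
The lower bound on $w$ is immediate if $s_n=N^{-1/2}$. If $s_n=n\tau_n^2$, it follows from Lemma 4(a), as does the bound on $\omega$. On $\mathcal R$ we have $|\mu|\lesssim\log L$, so $1/g_0(\mu)=O^*(1)$.

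**Step 2: the score covariance.** For $z\in\mathcal R$ define
$$r_z=p_0^{-1}\int_{|\gamma-\mu|\le1}f_{\beta_0}\phi_z\,d\gamma.$$
The omitted Gaussian mass is smaller than every power of $n$. We claim that
$$0\le r_z\le O^*(1/s_n),\qquad E_0r_zr_{z'}=\frac{E\,\phi(\mu-\mu';\varsigma^2+\varsigma'^2)}{\sqrt{g_0(\mu)g_0(\mu')}}+O^*(1).\tag{S.9}$$

Condition on the design, write $f=f_{\beta_0}$, and take $|\gamma|,|\gamma'|\lesssim\log L$. On one side of $\gamma$, $f\ge e^{-1/8}f(\gamma)$ over an interval of length $N_i^{-1/2}$. Hence $f(\gamma)/p_0=O^*(\sqrt{N_i})$. Comparing $\phi_z$ with $g_0$ gives $r_z=O^*(1/\sigma)$. These two bounds prove the first claim.

If $N_i\le\exp\{(\log L)^2\}$, both sides of the conditional version of the second claim are $O^*(1)$. Otherwise $J=J_i(\gamma)$ exceeds every power of $L$. Put $U=J^{-1/2}\partial_\gamma\log f$ and $\gamma'=\gamma+x/\sqrt J$. For $|x|\le4L$,
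$$\log\{f(\gamma')/f(\gamma)\}=xU-x^2/2+O(L^3J^{-1/2}).$$
When $|U|\le L$, concavity bounds the left side by $-L|x|/2$ for $|x|\ge4L$. Integration against $g_0$ then gives
$$p_0/f(\gamma)=g_0(\gamma)\sqrt{2\pi/J}\,e^{U^2/2}\{1+O^*(J^{-1/2})\}.$$
Therefore $f(\gamma')/p_0=\sqrt J\,\phi(x-U;1)/g_0(\gamma)+O^*(1)$, uniformly in $x$.

When the responses are drawn at $\gamma$, Bernstein's inequality gives $P(|U|>L)\le e^{-L^2/K}$. The Berry–Esseen theorem gives $E\phi(x-U;1)=\phi(x;2)+O(J^{-1/2})$, because $\phi$ has bounded variation. Thus
$$\sum_y f(\gamma)f(\gamma')/p_0=\phi(\gamma-\gamma';2/J_i(\gamma))/g_0(\gamma)+O^*(1).$$

Integrate against $\phi_{z'}(\gamma')$ and then against $\phi_z(\gamma)$. After the first integration the main term is $O^*(1/\varsigma)$, because $\varsigma/\varsigma'$ lies between $L^{-K}$ and $L^K$. Only the range $|\gamma-\mu|+|\mu-\mu'|\le L^K\varsigma$ contributes. On that range $g_0$ and $J_i$ vary by factors $1+O^*(\varsigma)$. Evaluating them at $\mu$ or $\mu'$ therefore costs $O^*(1)$. Averaging over the design proves (S.9). In particular, $\operatorname{var}r_z=V(z)+O^*(1)$.

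**Step 3: expansion of the likelihood.** On $\mathcal E$,
$$|r_z-r_{z'}|\le n^K(|\mu-\mu'|+|\sigma-\sigma'|)+2n^{-5}.$$
So suprema over $\mathcal R$ can be computed on a net of polynomial size, with error $O(1/n)$.

Bernstein's inequality on this net and (S.9) show that the sample means of $r_z$ and $(r_z-1)^2$ equal their expectations up to relative error $O^*((ns_n)^{-1/2})$. This holds uniformly, with probability tending to one.

Let $(z,\omega)$ satisfy (S.8), and let $|\eta-\eta_0|\lesssim\sqrt{L/n}$. By Lemma 1(a) and (S.6), on $\mathcal E$,
$$p_{\beta,z}/p_\eta=r_z\{1+O(L^{3/2}n^{-1/2})\}+O(n^{-5}).$$
Replacing this ratio by $r_z$ changes $\ell_n(\theta)-\ell_n(\eta)$ by $O^*(\omega\sqrt n)+O(n^{-4})=o(1)$. Also $\omega r_z=O^*((ns_n)^{-1/2})$ and $n\omega^2V=O^*(1)$. Expanding the logarithm gives, uniformly,
$$2\{\ell_n(\theta)-\ell_n(\eta)\}=2yZ_n(z)-y^2+o_p(1),$$
where
$$y=\omega\sqrt{nV(z)},\qquad Z_n(z)=\frac{\sum_i\{r_z(O_i)-E_0r_z\}}{\sqrt{nV(z)}}.$$

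Let $W_n$ be the supremum of $2yZ_n(z)-y^2$ over (S.8) with $\omega\ge\tau_n$. For an upper bound on $T_n$, use $\ell_n(\eta)\le\sup_{\Theta_C}\ell_n$, Step 1 and Lemma 3. For a lower bound, take $\eta$ to be a near-maximizer in $\Theta_C$. With probability tending to one,
$$W_n-o_p(1)\le T_n(\tau_n)\le\max\{W_n+o_p(1),\ 2\lambda_n\}.\tag{S.10}$$

Let $u^2\sim2\lambda_n$, and put $y_n(z)=\tau_n\sqrt{nV(z)}$. Minimizing $(u^2+y^2)/(2y)$ over $y\ge y_n(z)$ shows that $W_n>u^2$ exactly when
$$Z_n(z)>u_n(z)\ \text{ for some }z\in\mathcal R,\qquad u_n=\begin{cases}u,&y_n\le u,\\(u^2+y_n^2)/(2y_n),&y_n>u.\end{cases}\tag{S.11}$$
The minimizer $y=\max(u,y_n)$ is allowed by (S.8).

**Step 4: Gaussian exceedances.** Let $Z(z)$ be the integral of
$$\psi_z\propto\phi(x-\mu;\varsigma^2)\,1\{N_i\ge s_n^{-2}L^{-2K_2-20}\}$$
against white noise on the product of Lebesgue measure and the design law, normalized to unit variance.

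The omitted centers have $\varsigma\ge L^{10}w$ on $\mathcal R$. So omitting them changes each $m_k$ by a relative $O(L^{-10})$. By (S.9), the covariances of $Z$ and $Z_n$ differ by $O(L^{-10})$. The retained centers include all large ones, and have $\varsigma\le s_nL^K$.

The summands of $Z_n$ are $O^*(s_n^{-1/2})$, so (R2) on the net lets us replace $Z_n$ by $Z$ in (S.11). The derivative bounds below and Sobolev's inequality control the oscillation of $Z$ between net points. The resulting shifts of $O(1/n)$ in the level affect none of the following estimates.

Fix a small $\epsilon>0$. Consider the dyadic rectangles of size $2^{-j}\times4^{-j}$ in the $(\mu,v)$ half-plane on which $2^{-j}\le\epsilon w$. The maximal ones that meet $\mathcal R$ are called *boxes*. They cover $\mathcal R$, have sides of order $\epsilon w$ and $\epsilon^2w^2$, and number at most $L^K/s_n$.

In the local coordinates $(\mu/w,v/w^2)$ of a box, the derivatives of $\psi_z$ of any fixed order have bounded $L^2$ norms. Differentiating the covariance gives, in the original coordinates,
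$$\operatorname{var}(\partial_\mu Z)\sim\frac{m_3}{2m_1},\qquad\operatorname{var}(\partial_vZ)\sim\frac{3m_1m_5-m_3^2}{16m_1^2}.$$
The correlation of the two derivatives is $o(1)$. The dependence of $J_i$ on $\mu$ contributes only $O(w)$ in the local coordinates. The product of the two displayed expressions is $a^2$.

On a box $Q$, the increment variance of $Z$ thus equals a constant diagonal quadratic form up to a factor $1+O(\epsilon)+o(1)$. Write $|Q|=\int_Qa$. Slepian's inequality and (R3) give
$$P\big(\sup_QZ>u\big)=|Q|\Psi(u)\{1+O(\epsilon)+o(1)\}.\tag{S.12}$$
This is uniform in $Q$: the rescaled side lengths stay in a compact subset of $(0,\infty)$, and the probability is monotone in the rectangle. The same argument applies to subrectangles of fixed proportions.

Shrink each box about its center by the factor $1-\epsilon$. The strips removed from $Q$ have exceedance probability $O(\epsilon)|Q|\Psi(u)$.

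Points in different shrunken boxes have correlation at most $1-\epsilon'$, for some $\epsilon'>0$ depending on $\epsilon$. To see this, note that for a given design the two Gaussian kernels have normalized inner product
$$\Big\{\frac{2\varsigma\varsigma'}{\varsigma^2+\varsigma'^2}\Big\}^{1/2}\exp\Big\{-\frac{(\mu-\mu')^2}{2(\varsigma^2+\varsigma'^2)}\Big\}.$$
For large centers this is bounded away from one, and those centers carry a fixed share of both norms. Borell's inequality for $Z(z)+Z(z')$ then bounds a joint exceedance on two shrunken boxes by $e^{-(1+\epsilon'')u^2/2}$, for some $\epsilon''>0$.

On each box, restrict the white-noise integral to $x$ within $s_nL^K$ of the box. For large $K$, the omitted field and its derivatives have variance at most $e^{-L^2}$. By Sobolev's and Markov's inequalities, the omitted field is at most $1/n$ on all boxes, except with probability $o(n^{-10})$.

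Each box now has at most $L^K$ neighbors with overlapping windows, and is independent of all the others. For any union $U$ of boxes with $|U|\Psi(u)=O(1)$, (R4) yields
$$P\big(\sup_UZ\le u\big)=\exp\{-|U|\Psi(u)\}+O(\epsilon)+o(1).\tag{S.13}$$

**Step 5: the area.** Put $D(\kappa)=\{y_n^2\le2\kappa\lambda_n\}$ for $1/2\le\kappa\le2$, so that $|D(1)|=A_n$. Since $-\partial_v\log V\asymp w^{-2}$, the section of $D(\kappa)$ at $\mu$ is a half-line $v\ge v_0$. Its area is of order
$$\frac1{w(\mu,v_0)}\asymp\min\Big\{\sqrt Ne^{-|\mu|/2},\ \frac{\lambda_ng_0(\mu)}{n\tau_n^2}\Big\}\lesssim\frac{Le^{-|\mu|/2}}{s_n}.$$
Moving $\kappa$ away from 1 changes $v_0$ by $O(|\kappa-1|w^2)$. Integrating over $\mu$ gives
$$1/s_n\lesssim A_n\lesssim L/s_n,\qquad|D(\kappa)|=A_n\{1+O(|\kappa-1|)\}.$$
The part of $D(2)$ with $w>s_nL^{K_2}/2$ has area $o(A_n)$. The rest lies in $\mathcal R$, together with every box that meets it. On a box, $\log V$ varies by $O(\epsilon)$. So $\mathcal R\cap D(1\pm\epsilon)$ can be approximated from inside and outside by unions of boxes of area $A_n\{1+O(\epsilon)+o(1)\}$.

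Take $u^2=d_n+x$. Then $u^2\sim2\lambda_n$, $u^2-2\lambda_n\to\infty$, and $A_n\Psi(u)\to e^{-x/2}$.

We have $u_n\ge u$ everywhere and $u_n=u$ on $D(1-\epsilon)$. Outside $D(1+\epsilon)$, $u_n\ge(1+\epsilon^2/K)u$. By (S.12) and a union bound, this higher level is exceeded on $\mathcal R$ with probability $o(1)$.

Apply (S.13), and let $n\to\infty$ and then $\epsilon\to0$. This gives $P(W_n\le d_n+x)\to\exp(-e^{-x/2})$. By (S.10), the same holds for $T_n(\tau_n)$.

Finally let $\tau_n=0$. The section areas above give $A_n\asymp\sqrt N$. Using a consistent $\hat\beta$ changes all $J_i$, and hence $a$, by a uniform factor $1+o_p(1)$. At $\beta_0$ each summand of the average $\hat m_k$ is $O(m_k)$, so $E|\hat m_k/m_k-1|\lesssim n^{-1/2}$.

With probability tending to one, at least $n/(2K_0)$ centers are large. On that event $\hat m_k\asymp m_k$ for all $z$, and $|\hat a-a|\lesssim a\sum_k|\hat m_k/m_k-1|$. Integration gives $\hat A_n/A_n\to1$ in probability. ∎

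## S.5 Proof of Proposition 4

Here $s_n=N^{-1/2}$, $z\in\mathcal R$ and $V(z)\asymp\sqrt N$. All estimates are uniform in $\mu\in\mathcal M$.

Up to $o(1)$ in total variation, $P_\mu$ is the law with likelihood ratio
$$\mathcal L_\mu=\prod_i\{1+\omega(r_z(O_i)-E_0r_z)\},$$
and we work under that law. By (S.9), $\omega r_z=o(1)$ and $E_0\mathcal L_\mu^2\le N^{\zeta+o(1)}$. Under $P_\mu$, $\log\mathcal L_\mu$ has mean $\{\zeta/2+o(1)\}\log N$ and variance $O(L)$. Hence
$$\log\mathcal L_\mu=\{\zeta/2+o_p(1)\}\log N.\tag{S.14}$$

(c) By Cauchy–Schwarz and (S.1) with large $K'$, the suprema defining $T_n(\tau)$ can still be restricted to $\mathcal H$ under $P_\mu$. For fixed $\tau$, Lemma 2 excludes far points.

Generate the alternative sample from a null sample by replacing each observation, with probability $\omega E_0r_z$, by a draw from the density proportional to $r_zp_0$. Hölder's inequality gives
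$$E_0r_zF\le\|r_z\|_{4/3}\|F\|_4=O^*(N^{1/8}).$$
So $\sqrt{L/n}$ times the sum of $F$ over the removed and inserted observations has mean $O^*(\omega\sqrt nN^{1/8})=O^*(N^{-1/8})$.

By Lemma 3, the replacement changes $\ell_n$ by $o_p(1)$, uniformly over split points and over $\Theta_C\cap\mathcal H$. Thus $T_n(\tau)$ changes by $o_p(1)$, which proves (c). It also follows that $\sup_{\Theta_C}\ell_n=O_p(1)$ under $P_\mu$.

(a) Evaluating the full likelihood at the true alternative gives
$$T_n(0)\ge2\log\mathcal L_\mu-O_p(1)=\{\zeta+o_p(1)\}\log N.$$
The critical value is $\{1+o_p(1)\}\log N$, since $\hat A_n\asymp\sqrt N$ with probability tending to one for all $\hat\beta\in\mathcal B$.

(b) We truncate the likelihood ratios, as is usual in multiscale detection (Dümbgen and Spokoiny, 2001). Choose $\zeta<\zeta'<1$ and $k_n=\lfloor N^{\zeta'/2}\rfloor$ equally spaced points in $\mathcal M$. Let $\mathcal L_j$ be their likelihood ratios.

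Since $\phi(x;v)\le1/|x|$, (S.9) bounds the covariance of the scores at distinct points by $O(k_n)$. Hence, for $j\ne l$,
$$E_0\mathcal L_j\mathcal L_l\le\exp(KLN^{-1/2}k_n)=1+o(1).$$
Put $\bar{\mathcal L}=k_n^{-1}\sum_j\mathcal L_j1\{\mathcal L_j\le k_n/L\}$. By (S.14), $E_0\bar{\mathcal L}\to1$. Also $E_0\bar{\mathcal L}^2\le1/L+1+o(1)$.

Thus $\bar{\mathcal L}$, and with it the untruncated average, tends to one in $L^1(P_0)$. The average power of any test over the $k_n$ alternatives therefore exceeds its size by at most $o(1)$. ∎
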